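# Recovering the Law of Dependent Microstructure Noise from High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the finite-dimensional distributions of serially dependent microstructure noise can be recovered from $n$ high-frequency prices. Suppose the noise is bounded and its $\beta$-mixing coefficients decay polynomially with exponent $v>0$. For the joint law of $d$ consecutive noise values, tested against $s$-Hölder functions, the minimax error is $n^{-\kappa+o(1)}$, where
$$
\kappa=\min\Big\{\gamma,\ s\gamma,\ \frac sd,\ \frac{s(v+1)}{2v+4}\Big\},\qquad \gamma=\min\Big\{\frac12,\frac v{1+v}\Big\}.
$$
A single reconstructed noise series attains this rate for all $v$ and $s$. The noise may be discrete, asymmetric, endogenous or of long memory. The last term in $\kappa$ is the cost of the moving efficient price. It rules out root-$n$ estimation of the noise distribution in Wasserstein distance under every polynomial mixing condition, and polynomially many additional trading days do not reduce it.

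## 1 Introduction

At the frequency of individual trades, a log-price is commonly modelled as
$$
Y_i=X_{i/n}+U_i,\qquad i=1,\dots,n, \tag{1}
$$
where $X$ is the efficient price and $U$ is microstructure noise. Neither component is observed. Volatility estimation treats $U$ as a nuisance. Microstructure research studies $U$ itself, because its size measures trading costs and its serial dependence reflects the order flow.

Li, Laeven and Vellekoop (2020), henceforth LLV, study (1) for stationary noise with polynomially decaying mixing coefficients. They estimate the autocovariances of the noise and show that the efficient price biases these estimates, sometimes enough to make weak dependence look like long memory. They note that a longer time span does not remove this bias, and they correct it by a two-step procedure. Jacod, Li and Zheng (2017) and Li and Linton (2022) estimate joint moments of any order at the parametric rate when mixing is fast enough. For moments, then, the efficient price is asymptotically harmless.

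Many quantities of economic interest are not moments. Examples are the effective half-spread $\mathbb E|U_1|$, the excess cost $\mathbb E(U_1-c)^+$, and the persistence measure $\mathbb E(U_1^+U_2^+)$. One could subtract a local average from the prices and use the empirical law of the residuals. But an average of $m$ prices typically misses the efficient price by order $m^{-1/2}+(m/n)^{1/2}\ge n^{-1/4}$. Even the two-point noise of Roll (1984) is then blurred by this amount.

In this paper, we find the minimax exponent for the entire law of the noise. Our answer covers every mixing exponent $v>0$, every fixed number of lags, and every degree of smoothness of the test functions. For the marginal law in Wasserstein distance and $v\ge\sqrt2-1$, the rate is
$$
n^{-\frac{v+1}{2v+4}+o(1)}. \tag{2}
$$
This is faster than $n^{-1/4}$ but slower than $n^{-1/2}$, however large $v$ is. Part of the distortion caused by the efficient price therefore cannot be corrected by any method.

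The exponent has a simple explanation. Suppose the noise usually lies on a grid of spacing $h$. The grid lets us follow the movements of the efficient price. Suppose also that the grid occasionally disappears for $\ell=nh^2$ trades. During such a blackout the efficient price moves by about $h$, and we lose count of the grid points. Mixing with exponent $v$ allows one blackout every $\ell^{1+v}$ trades. Between two blackouts, averaging locates the centre of the noise to within $\ell^{-(1+v)/2}$. This restores the count only if $\ell^{-(1+v)/2}<h$, that is, only if $h$ exceeds (2).

The main work is to show that no noise process is worse than this example. We choose a price path whose residuals have a stable distribution over time, at all resolutions simultaneously. At a given resolution, either the noise law has little structure, so that errors in the path do no harm, or its structure forces the chosen path to follow the true one.

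Earlier work on the distribution of the noise assumes independence. Chang, Delaigle, Hall and Tang (2018) estimate the density of i.i.d. noise with a real, nonvanishing characteristic function by deconvolution. Chang, Liu and Tang (2018) show that the covariance matrix of i.i.d. vector noise can be estimated as if the noise were observed. In nonparametric regression, Efromovich (2005) and Müller, Schick and Wefelmeyer (2018) use residuals to estimate smooth error laws. We know of no earlier minimax result for the law of dependent noise.

Several of our ideas have precedents elsewhere. Selecting a fit by multiscale conditions on its residuals follows Davies and Kovac (2001). Learning a pattern from shifted copies is the subject of multi-reference alignment (Perry et al., 2019). Losing count of a periodic pattern is the cycle slip of phase tracking (Viterbi, 1963).

Section 2 gives the setting, Section 3 constructs the estimator, and Section 4 states the bounds. Section 5 concludes. All proofs are in the appendices.

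## 2 Framework and Assumptions

We write $X_i$ for $X_{i/n}$. For two $\sigma$-algebras, $\beta(\mathcal A,\mathcal B)$ denotes the total variation distance between their joint law and the product of their laws.

**Assumption 2.1.** For constants $v>0$ and $B\ge1$:

1. $X_t=X_0+\int_0^ta_u\,du+\int_0^t\sigma_u\,dW_u$, with $|a|,|\sigma|\le B$ and an unknown initial value $X_0$.
2. $U$ is strictly stationary, $\mathbb EU_i=0$ and $|U_i|\le1$.
3. For all $q\ge1$,
$$
\beta(q):=\sup_i\beta\big(\sigma(X_j,U_j:j\le i),\ \sigma(U_j:j\ge i+q)\big)\le Bq^{-v}.
$$

Let $\mathcal P_n(v,B)$ be the set of laws of $(X,U)$ that satisfy this assumption.

**Remark 2.1 (Comparison with LLV).** If $X$ and $U$ are independent, item 3 is ordinary $\beta$-mixing of $U$. It also allows the noise to react to recent returns and to move the efficient price. For $v\le1$, the autocovariances need not be summable. We drop the symmetry and independence assumed by LLV. On the other hand, they require only strong mixing and finite moments of all orders. The examples in Theorem 4.2 satisfy both sets of assumptions.

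Fix $d\ge1$. For a sequence $z$, put $z_{[i]}=(z_i,\dots,z_{i+d-1})$. Our target is the law $F_d$ of $U_{[1]}$.

For $s>0$, write $s=s_0+s_1$ with $s_0$ an integer and $s_1\in(0,1]$. Let $\|g\|_s$ be the sum of the supremum norms of the derivatives of $g$ up to order $s_0$ and the $s_1$-Hölder seminorms of those of order $s_0$. Our loss is
$$
\zeta_s(F,G)=\sup_{\|g\|_s\le1}\Big|\int g\,dF-\int g\,dG\Big|.
$$
On a bounded set, $\zeta_1$ is equivalent to the Wasserstein distance $W_1$.

## 3 Reconstruction of the Noise

### 3.1 Setup and notation

Throughout, $n$ is large and
$$
L=\log n,\qquad \eta=\frac L{\sqrt n},\qquad \rho=\exp(L^{3/4}),\qquad b=2^{\lceil L^{1/2}\rceil},\qquad S_j=2^{\lceil L^{2/3}\rceil}b^j .
$$
The factor $\rho=n^{o(1)}$ dominates every fixed power of $L$, $b$ and $S_0$. Put $\gamma_u=\min\{1/2,u/(1+u)\}$ and $\gamma=\gamma_v$.

Let $\mathcal X$ be the set of sequences satisfying $|x_i-x_j|\le\eta|i-j|^{1/2}$ for all $i,j$. The exponential inequality for continuous martingales gives $\mathbb P((X_i)_{i\le n}\in\mathcal X)\to1$, uniformly over $\mathcal P_n(v,B)$. This is our only use of item 1 of Assumption 2.1.

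Let $N$ be the power of two in $(n/8,n/4]$. We use a training period $\mathcal T=\{1,\dots,N\}$ and a main period $\mathcal M=\{2N+1,\dots,3N\}$. For a power of two $m\le N$, each period splits into consecutive intervals of length $m$, called *$m$-blocks*. The average of $z_i$ over $i\in I$ is written $\langle z_i\rangle_I$. We write $\|\cdot\|$ for the supremum norm of a function, and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$.

We call integers $k,l\ge0$ a *pair* if $2^l\le\sqrt n/\rho^3$ and $2^k<4d\,2^l$. Let $\mathcal L_{k,l}$ be the space of real trigonometric polynomials on $\mathbb R^d$ whose frequencies $\nu\in\mathbb Z^d$ satisfy
$$
|\nu|_\infty<2^{l+1},\qquad 2^{k-1}<|\nu\cdot\mathbf 1|<2^{k+1}.
$$
Define $\mathcal L_{-1,l}$ in the same way, with $\nu\cdot\mathbf 1=0$ as the second condition. Thus $l$ measures the resolution of a test function, and $k$ measures its sensitivity to an error in the price level.

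Let $\Psi_{k,l}$ be the unit ball of $\mathcal L_{k,l}$ in the supremum norm. These spaces have dimension at most $K_l=2^{(l+2)d}$. Finally, let $m_k$ be the largest power of two with
$$
\eta\sqrt{m_k}\le2^{-k}/\rho. \tag{3}
$$

### 3.2 A robust local level

Sample means converge slowly under long memory. We replace them by an iterated version of the estimator of Huber (1964), in the spirit of the remedian of Rousseeuw and Bassett (1990).

Put $t_j=(L/\sqrt b)^j$, and let $[z]_c$ denote $z$ clipped to $[-c,c]$. Let $T_0$ be the mean of $S_0$ values. Given $S_{j+1}$ values, apply $T_j$ to their $b$ consecutive sub-blocks, obtaining $z_1,\dots,z_b$, and set
$$
T_{j+1}=\inf\Big\{y:\ \sum_{c=1}^b[z_c-y]_{4t_j}\le0\Big\}.
$$
Each $T_j$ is nondecreasing in every argument and commutes with adding a constant to all arguments. Hence, for any sequence $D$ and any $S_j$-block $J$,
$$
\min_JD\le T_j\big((U+D)_J\big)-T_j(U_J)\le\max_JD. \tag{4}
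$$

**Proposition 3.1.** *Under Assumption 2.1 there is a number $\mu\in[-4,4]$, depending on $n$ and on the law of $U$, such that for every $S_j\le N$ and every $S_j$-block $J$,*
$$
\mathbb P\big(|T_j(U_J)-\mu|>\rho S_j^{-1/2}\big)\le Cb^{1+v}S_j^{-v}.
$$

*Proof.* See Appendix B.

The number $\mu$ need not be zero, and we do not have to estimate it.

### 3.3 The two steps

In the first step, we look for structure in the noise law. For each pair $(k,l)$, choose a *template* $\hat\psi_{k,l}$ that maximizes
$$
\hat A_k(\psi)=\frac{m_k}N\sum_{I}\max_y\big\langle\psi(Y_{[i]}+y\mathbf 1)\big\rangle_I
$$
over $\psi\in\Psi_{k,l}$. The sum runs over the $m_k$-blocks of $\mathcal T$.

In the second step, we use the templates to follow the efficient price. Consider a path $x\in\mathcal X$, indexed by $\mathcal M$ and the next $d-1$ times, whose residuals $R=Y-x$ satisfy $|R_i|\le1$. For a function $\Phi$, put
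$$
\Delta_I=\sup_y\Big|\big\langle\hat\psi_{k,l}(R_{[i]}+y\mathbf 1)\big\rangle_I-\Phi(y)\Big|.
$$
A *group* is a $bm_k$-block, so it consists of $b$ consecutive $m_k$-blocks.

We call $x$ *$u$-admissible* if there are a number $\hat\mu\in[-4,4]$ and, for each pair, a trigonometric polynomial $\Phi$ of degree below $2^{k+1}$ with $\|\Phi\|\le1$, such that the following conditions hold in $\mathcal M$.

- **(A1)** For each $S_j\le N$, the fraction of $S_j$-blocks $J$ with $|T_j(R_J)-\hat\mu|>\rho S_j^{-1/2}$ is at most $\rho S_j^{-u}$.
- **(A2)** For each pair and each power of two $m\le m_k$, the average of $\Delta_I$ over the $m$-blocks is at most $\rho m^{-\gamma_u}$.
- **(A3)** For each pair, the fraction of groups in which at least half of the $m_k$-blocks have $\Delta_I>\rho m_k^{-\gamma_u}$ is at most $\rho m_k^{-u}$.

These conditions become stricter as $u$ increases. Take the largest $u\in\{1/L,2/L,\dots,\lfloor L^2\rfloor/L\}$ for which a $u$-admissible path exists, and choose such a path. With its residuals $R$, define
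$$
\hat U_i=R_i-\langle R_j\rangle_{\mathcal M},\qquad \hat F_d=\frac1N\sum_{i\in\mathcal M}\delta_{\hat U_{[i]}}.
$$
If no admissible path exists, put $\hat U=0$. All choices involve closed constraints on compact sets and can be made measurably. The construction does not use $v$, $B$ or $s$.

If only one functional $\mathbb Eg(U_{[1]})$ is wanted, we replace each $\mathcal L_{k,l}$ by the span of the corresponding component of $g$, defined in Appendix D, and set $K_l=1$. We call this the reconstruction *tailored to $g$*.

## 4 Minimax Rates

Define
$$
\kappa_d=\min\Big\{\gamma,\ s\gamma,\ \frac sd,\ \frac{s(v+1)}{2v+4}\Big\}.
$$
For $d=1$ the third term is redundant. Constants $C$ may depend on $(v,B,d,s)$.

### 4.1 The upper bound

The central estimate treats one resolution at a time.

**Proposition 4.1.** *For either version of the reconstruction, with probability tending to one uniformly over $\mathcal P_n(v,B)$,*
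$$
\sup_{\psi\in\Psi_{k,l}}\Big|\int\psi\,d(\hat F_d-F_d)\Big|\le\rho^C\Big\{2^ln^{-\gamma}+\Big(\frac{K_l}n\Big)^{\gamma}+\frac{2^{l(2v+4)}}{n^{v+1}}\Big\} \tag{5}
$$
*for all pairs $(k,l)$, and also with $k$ replaced by $-1$.*

*Proof.* See Appendix C.

**Theorem 4.1.** *Let $v,s>0$, $B\ge1$ and $d\ge1$. Each of the following holds with probability tending to one, uniformly over $\mathcal P_n(v,B)$.*

1. *The reconstruction of Section 3 satisfies $\zeta_s(\hat F_d,F_d)\le\rho^Cn^{-\kappa_d}$.*
2. *For any given $g$ on $\mathbb R^d$ with $\|g\|_s\le1$, the reconstruction tailored to $g$ satisfies*
$$
\big|\langle g(\hat U_{[i]})\rangle_{\mathcal M}-\mathbb Eg(U_{[1]})\big|\le\rho^Cn^{-\kappa_1}.
$$

*Proof.* See Appendix D.

The exponent in part 2 does not depend on the number of lags.

### 4.2 The lower bounds

The first lower bound isolates the effect of the efficient price. It allows prices to be observed for polynomially many days at the same frequency.

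**Theorem 4.2.** *Let $v,s>0$ and $A,B\ge1$, and suppose that (1) is observed for $1\le i\le n^A$. There are a function $g$ on $\mathbb R$ with $\|g\|_s\le1$, depending only on $s$, and for each large $n$ two laws satisfying Assumption 2.1, with the following properties.*

1. *Under both laws, $X$ is a standard Brownian motion with a random initial value, and $U$ is symmetric and independent of $X$.*
2. *The total variation distance between the two laws of the observations tends to zero.*
3. *The two values of $\mathbb Eg(U_1)$ differ by at least $L^{-C}n^{-s(v+1)/(2v+4)}$.*

*Proof.* See Appendix E.

**Theorem 4.3.** *Let $v,s>0$, $B\ge1$ and $d\ge1$. Taking the infimum over all estimators based on $Y_1,\dots,Y_n$,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\mathcal P_n(v,B)}\mathbb P\big(\zeta_s(\tilde F,F_d)\ge L^{-C}n^{-\kappa_d}\big)\ge\frac12.
$$
*Moreover, there is a fixed $g$ with $\|g\|_s\le1$ for which the same statement holds for estimating $\mathbb Eg(U_1)$, with $\kappa_1$ in place of $\kappa_d$.*

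*Proof.* See Appendix F.

Both parts of Theorem 4.1 are therefore optimal up to the factor $n^{o(1)}$.

### 4.3 When the efficient price matters

A natural benchmark is the experiment in which $X$ is an unknown constant. Its exponent is $\min\{\gamma,s\gamma,s/d\}$. Indeed, the constructions in Appendix F apply unchanged. For the centred observations, Lemma A.1 and Bernstein's inequality for derivatives give (5) without its last term.

Comparing the exponents gives the following result.

**Corollary 4.1.** *For the marginal law, and for the worst individual functional of smoothness $s$, the moving efficient price lowers the minimax exponent if and only if $v>\sqrt2-1$ and $s<s^*(v)$, where*
$$
s^*(v)=\frac{2v(v+2)}{(v+1)^2}\quad(v\le1),\qquad s^*(v)=\frac{v+2}{v+1}\quad(v\ge1).
$$
*In particular, the exponent equals its benchmark for every $v$ if and only if $s\ge3/2$.*

*Proof.* The exponent is lowered exactly when $s(v+1)/(2v+4)$ is smaller than both $s\gamma$ and $\gamma$. The first inequality is equivalent to $v>\sqrt2-1$, and the second to $s<s^*(v)$. The maximum of $s^*$ is $s^*(1)=3/2$. ∎

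This explains why the effect does not appear in the literature on moments: polynomials lie above the threshold. For the marginal law in Wasserstein distance, the exponents are as follows.

| $v$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Constant efficient price | $1/5$ | $1/3$ | $1/2$ | $1/2$ | $1/2$ |
| Moving efficient price | $1/5$ | $3/10$ | $1/3$ | $3/8$ | $5/12$ |

## 5 Conclusion

The finite-dimensional laws of dependent noise can be recovered from prices without assuming a density, symmetry or exogeneity, and without knowing the strength of the dependence. Smooth features are estimable with the same exponent as if the efficient price were constant. For rough features, serial dependence and the efficient price together create an error that polynomially many additional days of data cannot remove.

Our bounds identify the exponents but leave a factor $n^{o(1)}$ undetermined. The upper bound uses $\beta$-mixing, and we do not know whether strong mixing suffices. The estimator is defined by a nonconvex search, and we make no claim about its computational cost or finite sample performance.

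# Appendix

All statements are for $n$ sufficiently large, uniformly over $\mathcal P_n(v,B)$. We write $x\preceq y$ for $x\le\rho^Cy$.

## A Auxiliary Results

We use two classical tools.

**Coupling** (Berbee, 1979). Split a sequence with mixing coefficients $\beta(\cdot)$ into consecutive blocks of length $q$. On an extended probability space, the odd blocks can be replaced by independent blocks with the same marginal laws, each differing from its original with probability at most $\beta(q)$. The same holds for the even blocks. We apply this to $U$ and to $(U_{[i]})$, whose coefficients are at most $Cq^{-v}$.

**The inequalities of Bernstein and Bohr** (Nikol'skii, 1975; Bohr, 1935). Let $f$ be a trigonometric polynomial on $\mathbb R$. If its frequencies have modulus at most $\lambda$, then $\|f'\|\le\lambda\|f\|$. If they have modulus at least $\lambda$, then $\|f\|\le\frac\pi{2\lambda}\|f'\|$.

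Suppose the moduli of the frequencies lie in $[1/(2h),2/h]$. For $|y|\le h/2$, Taylor's formula then gives
$$
\|f(\cdot+y)-f\|\ge|y|\,\|f'\|-\tfrac12y^2\|f''\|\ge\tfrac12|y|\,\|f'\|\ge\frac{|y|\,\|f\|}{2\pi h}. \tag{6}
$$

The next lemma uses the blocking argument of Doukhan, Massart and Rio (1995).

**Lemma A.1.** *Let $I$ be an interval with $|I|\le n$. Consider $M$ arrays $(f_i)_{i\in I}$ of measurable functions bounded by $\varepsilon$. Then*
$$
\mathbb E\max_f\big|\langle f_i(U_{[i]})-\mathbb Ef_i(U_{[i]})\rangle_I\big|\le CL\varepsilon\Big(\frac{\log2M}{|I|}\Big)^\gamma.
$$

*Proof.* Put $x=|I|/\log2M$. We may assume $x\ge1$. Let $w=\min(v,1)$, so that $\gamma=w/(1+w)$, and couple blocks of length $q=\lceil x^{1/(1+w)}\rceil$. This changes the expectation by at most $C\varepsilon q^{-w}$.

Each centred block sum is bounded by $2\varepsilon q$. Covariances at lag $j$ are at most $C\varepsilon^2j^{-w}$, so the variances of the block sums add up to at most $CL\varepsilon^2|I|q^{1-w}$. Apply Bernstein's exponential inequality separately to the odd and even blocks. The expectation is at most
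$$
C\varepsilon\big\{q^{-w}+(Lq^{1-w}/x)^{1/2}+q/x\big\}\le CL\varepsilon x^{-\gamma}.\qquad∎
$$

Put $H_\psi(y)=\mathbb E\psi(U_{[1]}+y\mathbf 1)$. Let $\mathcal D_m$ be the set of sequences satisfying $|D_i-D_j|\le2\eta|i-j|^{1/2}$ whenever $i$ and $j$ belong to the same $m$-block. No condition links different blocks. Define
$$
Z(\Psi,I,m)=\sup_{\psi\in\Psi}\ \sup_{D\in\mathcal D_m}\big|\langle\psi(U_{[i]}+D_i\mathbf 1)-H_\psi(D_i)\rangle_I\big|.
$$
For fixed $\Psi$, this is a function of the noise alone.

**Lemma A.2.** *Let $(k,l)$ be a pair, and let $\Psi\subset\Psi_{k,l}$ lie in a space of dimension at most $K$, where $K\ge1$. For a block $I$ and a power of two $m\le\min(|I|,m_k)$,*
$$
\mathbb EZ(\Psi,I,m)\le CL^3\big\{m^{-\gamma}+(K/|I|)^\gamma\big\}.
$$

*Proof.* At a cost of $2/n$, replace $\Psi$ by a $1/n$-net with at most $(3n)^K$ elements.

For each power of two $m'\le m$, define $D^{(m')}$ on each $m'$-block as the first value of $D$ there, reduced modulo $2\pi$ and rounded down to a multiple of $\eta$. There are at most $n^{|I|/m'}$ such sequences. Each is within $3\eta\sqrt{m'}$ of $D$, modulo $2\pi$.

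The map $y\mapsto\psi(z+y\mathbf 1)$ is $2\pi$-periodic and $2^{k+1}$-Lipschitz. By (3), replacing $D$ by $D^{(1)}$ costs at most $Cm^{-1/2}$. Likewise, the arrays
$$
\psi\big(\cdot+D_i^{(m'/2)}\mathbf 1\big)-\psi\big(\cdot+D_i^{(m')}\mathbf 1\big),\qquad 2\le m'\le m,
$$
are bounded by $C(m'/m)^{1/2}$. The logarithm of their number is at most $CL(K+|I|/m')$. By Lemma A.1 and $\gamma\le1/2$, their contribution is at most
$$
CL^2(m'/m)^{1/2}\big\{m'^{-\gamma}+(K/|I|)^\gamma\big\}\le CL^2\big\{m^{-\gamma}+(K/|I|)^\gamma\big\}.
$$
The arrays $\psi(\cdot+D_i^{(m)}\mathbf 1)$ are bounded by one and obey the same estimate. Sum over the $O(L)$ values of $m'$. ∎

## B Proof of Proposition 3.1

We construct numbers $\mu_j$ with $\mu_0=0$ and $|\mu_{j+1}-\mu_j|\le2t_j$ such that $\varepsilon_j:=\mathbb P(|T_j(U_J)-\mu_j|>t_j)$ satisfies
$$
\varepsilon_0=0,\qquad \varepsilon_{j+1}\le4\exp(-L^2/256)+b\,\beta(S_j). \tag{7}
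$$
Since $bS_0^{-v}\to0$, this bound keeps $\varepsilon_j\le1/8$ throughout the induction.

Suppose $\mu_j$ has been constructed, and put $G(y)=\mathbb E[T_j(U_J)-y]_{4t_j}$. This function is continuous and nonincreasing. If $|y-\mu_j|\le3t_j$, no clipping occurs on the event $|T_j(U_J)-\mu_j|\le t_j$. Hence $G$ decreases with slope at least $7/8$ in absolute value on this range.

Also $|G(\mu_j)|\le11t_j/8$. Thus $G$ has a zero $\mu_{j+1}$ within $2t_j$ of $\mu_j$. As $t_{j+1}\le t_j/2$,
$$
G(\mu_{j+1}+t_{j+1})<-t_{j+1}/2,\qquad G(\mu_{j+1}-t_{j+1})>t_{j+1}/2.
$$

Couple the odd and the even sub-blocks, at a total cost of at most $b\beta(S_j)$. Consider either parity and either of these two points. By Hoeffding's inequality, the average of the clipped terms fails to have the sign of $G$ with probability at most
$$
\exp\big(-bt_{j+1}^2/(256t_j^2)\big)=\exp(-L^2/256).
$$
If all four signs are correct, then $|T_{j+1}-\mu_{j+1}|\le t_{j+1}$. This proves (7).

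Let $\mu=\mu_{j_1}$, where $j_1$ is the largest index with $S_{j_1}\le N$. Then $|\mu-\mu_j|\le4t_j$ for $j\le j_1$, and in particular $|\mu|\le4$. Since $j_1\le2\sqrt L$,
$$
5t_j=5L^jS_0^{1/2}S_j^{-1/2}\le\rho S_j^{-1/2}.
$$
The result follows from (7) and $S_{j-1}=S_j/b$. ∎

## C Proof of Proposition 4.1

For a pair $(k,l)$ and a block $I\subset\mathcal M$ with $|I|\le m_k$, put
$$
\tau=m_k^{-\gamma}+(K_l/N)^\gamma+2^l\eta,\qquad e_I=Z(\{\hat\psi_{k,l}\},I,|I|).
$$

**Lemma C.1.** *With probability tending to one, the following hold simultaneously for all pairs.*

- *(a) $(X_i)\in\mathcal X$ and $|\langle U_i\rangle_{\mathcal M}|\le\rho n^{-\gamma}$.*
- *(b) $Z(\Psi_{k,l},\mathcal T,m_k)$ and $Z(\Psi_{k,l},\mathcal M,m_k)$ are at most $\rho\tau$.*
- *(c) $|\langle\psi(U_{[i]})\rangle_{\mathcal M}-\mathbb E\psi(U_{[1]})|\le\rho(K_l/N)^\gamma$ for all $\psi\in\Psi_{-1,l}$.*
- *(d) Condition (A1) holds with $R=U$, $\hat\mu=\mu$ and $u=v$.*
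- *(e) Conditions (A2) and (A3) hold with $e_I$ in place of $\Delta_I$ and $u=v$.*

*Proof.* We already know that $(X_i)\in\mathcal X$ with probability tending to one. There are $O(L^3)$ other requirements. Each one in (a)–(d) fails with probability at most $\rho^{-1/2}$, by Markov's inequality, Lemmas A.1 and A.2, and Proposition 3.1. For (c), apply Lemma A.1 to a $1/n$-net.

For (e), the joint law of the templates and $(U_i)_{i>2N}$ is within $\beta(N-d)\to0$ of the product law. We may therefore treat the templates as fixed. Lemma A.2 gives $\mathbb Ee_I\le CL^3|I|^{-\gamma}$, and Markov's inequality gives (A2).

The same bound shows that an $m_k$-block has $e_I>\rho m_k^{-\gamma}$ with probability at most $CL^3/\rho$. If this happens for at least half of a group, it happens for at least half of its odd blocks or at least half of its even blocks. By coupling, that event has probability at most
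$$
2\cdot2^{b/2}(CL^3/\rho)^{b/4}+Cbm_k^{-v}\le C'bm_k^{-v}.
$$
Markov's inequality shows that (A3) fails for a given pair with probability at most $C'b/\rho$. A union bound completes the proof. ∎

The rest of the argument is deterministic and takes place on this event.

The path $x=X$ is $v$-admissible: take $\Phi=H_{\hat\psi_{k,l}}$, so that $\Delta_I\le e_I$. The selected value of $u$ is therefore at least $v-1/L$. Since $n^{1/L}<3$, the selected path satisfies (A1)–(A3) with $u=v$, after the bounds that depend on $u$ are multiplied by 3. After shifting $\hat\mu$ and each $\Phi$, the same conditions hold with $R=\hat U$.

Put $D=\hat U-U$. This is $X-x$ plus a constant, so
$$
|D_i-D_j|\le2\eta|i-j|^{1/2},\qquad \langle D_i\rangle_{\mathcal M}=-\langle U_i\rangle_{\mathcal M}. \tag{8}
$$
Bernstein's inequality in each coordinate gives, for $\psi\in\Psi_{k,l}$ and all $y$,
$$
\big|\psi(\hat U_{[i]}+y\mathbf 1)-\psi(U_{[i]}+(D_i+y)\mathbf 1)\big|\le C2^l\eta. \tag{9}
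$$
Functions in $\Psi_{-1,l}$ are invariant under shifts along $\mathbf 1$. For them, (5) follows from (9) and (c). We treat $k\ge0$ in six steps.

**(i) A coarse bound on $D$.** Put $c^*=\hat\mu-\mu$. Call an $S_j$-block $J$ *anchored* if both $|T_j(\hat U_J)-\hat\mu|$ and $|T_j(U_J)-\mu|$ are at most $\rho S_j^{-1/2}$. The fraction of unanchored blocks is at most $4\rho S_j^{-v}$. By (4), every anchored block satisfies
$$
\max_J|D-c^*|\le\operatorname{osc}_JD+2\rho S_j^{-1/2}, \tag{10}
$$
where $\operatorname{osc}_JD=\max_JD-\min_JD$.

Let $j_0$ be the first index with $S_j\ge\sqrt n$, and $j_1$ the last with $S_j\le N$. Put $w_j=3\rho(S_j/n)^{1/2}$. For $j_0\le j\le j_1$, (8) and (10) show that the fraction of times with $|D_i-c^*|>w_j$ is at most $4\rho S_j^{-v}$.

At least one $S_{j_0}$-block is anchored, so $\max_{\mathcal M}|D-c^*|\le w_{j_0}+2L\le w_{j_1+1}$. Consequently, for any $E\subset\mathcal M$ with $|E|/N\le4\rho n^{-v/2}$,
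$$
\frac1N\sum_{i\in E}|D_i-c^*|\le w_{j_0}\frac{|E|}N+\sum_{j=j_0}^{j_1}4\rho S_j^{-v}w_{j+1}\preceq n^{-(1+2v)/4}+n^{-v}\preceq n^{-\gamma}. \tag{11}
$$
The last step uses $(1+2v)/4\ge v/(1+v)\ge\gamma$.

**(ii) The template.** Fix a pair and write
$$
h=2^{-k},\qquad m=m_k,\qquad a=\sup_{\psi\in\Psi_{k,l}}\|H_\psi\|\le1.
$$
Let $S$ be the smallest $S_j$ with $S_j\ge\max(bm,\rho^4h^{-2})$. The definitions of $m$ and of a pair give $\sqrt n\le S\le N$. Put
$$
p=Sm^{-1-v}\preceq m^{-v}+h^{-2}m^{-1-v}.
$$
We will prove that, for all $\psi\in\Psi_{k,l}$,
$$
\big|\langle H_\psi(D_i)\rangle_{\mathcal M}-H_\psi(0)\big|\preceq\tau+p+n^{-\gamma}/h. \tag{12}
$$
The left side is at most $2a$, so we may assume $a\ge\rho^2\tau$.

In the training period, adding an arbitrary constant to $X$ on each $m$-block gives a sequence in $\mathcal D_m$. By (b) and the analogue of (9) for $Y=U+X$, the statistic $\hat A_k(\psi)$ is within $2\rho\tau$ of
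$$
\frac mN\sum_I\max_y\langle H_\psi(X_i+y)\rangle_I.
$$
Since $\|H_\psi'\|\le2a/h$, (3) shows that this expression is within $2a/\rho$ of $\max_yH_\psi(y)$. Thus $|\hat A_k(\psi)-\max_yH_\psi(y)|\le4a/\rho$ for all $\psi$. The class $\Psi_{k,l}$ is symmetric, so $f:=H_{\hat\psi_{k,l}}$ satisfies $\|f\|\ge a/2$.

**(iii) Comparing two blocks.** For a block $I\subset\mathcal M$ of length at most $m$, (9) gives
$$
\Gamma_I:=\sup_y\big|\langle f(D_i+y)\rangle_I-\Phi(y)\big|\le\Delta_I+e_I+C2^l\eta. \tag{13}
$$
Let $I,J$ be $m'$-blocks with $m'\le m$, and let $i\in I$, $j\in J$. By (8) and $\|f'\|\le2\|f\|/h$,
$$
\|f(\cdot+D_i)-f(\cdot+D_j)\|\le\Gamma_I+\Gamma_J+8\|f\|\eta\sqrt{m'}/h.
$$
Combining this with (6), we obtain
$$
|D_i-D_j|\le\frac h2\quad\Longrightarrow\quad|D_i-D_j|\le\frac{4\pi h}a(\Gamma_I+\Gamma_J)+16\pi\eta\sqrt{m'}. \tag{14}
$$

**(iv) The path rarely slips.** Call an $m$-block *good* if $\Delta_I\le3\rho m^{-\gamma}$ and $e_I\le\rho m^{-\gamma}$. Such a block has $\Gamma_I\le4\rho\tau\le4a/\rho$. By (14) and (3), any two times in good blocks satisfy
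$$
|D_i-D_j|\le48\pi h/\rho\qquad\text{or}\qquad|D_i-D_j|>h/2. \tag{15}
$$
Call a group *bad* if it contains no good block. By (A3) and (e), the fraction of bad groups is at most $4\rho m^{-v}$.

Across two adjacent groups, $D$ varies by at most $3\sqrt b\,h/\rho$. Consider a run of consecutive groups none of which is bad, and select one time in a good block of each. By induction and (15), all the selected values of $D$ are within $48\pi h/\rho$ of the first. The oscillation of $D$ over the run is therefore at most $\vartheta:=h/\sqrt\rho$.

The oscillation over a bad group together with its two neighbouring times is also at most $\vartheta$. Thus, if an $S$-block $J$ contains $n_J$ bad groups, then $\operatorname{osc}_JD\le(2n_J+1)\vartheta$. If $J$ is also anchored, (10) gives
$$
\max_J|D-c^*|\le(2n_J+2)\vartheta. \tag{16}
$$

Let $\mathcal C$ be the union of the anchored $S$-blocks with $n_J=0$. The average of $n_J$ over all $S$-blocks is at most $4\rho p$. The unanchored fraction is at most $4\rho S^{-v}\le4\rho\min(p,n^{-v/2})$. Using (16) on the anchored blocks and (11) on the others, we get
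$$
\frac{|\mathcal M\setminus\mathcal C|}N\preceq p,\qquad\frac1N\sum_{i\in\mathcal M\setminus\mathcal C}|D_i-c^*|\preceq hp+n^{-\gamma}. \tag{17}
$$

If $|\mathcal C|<N/2$, then $1\preceq p$ and (12) is immediate. Otherwise put $\bar c=\langle D_i\rangle_{\mathcal C}$. By (16), $|\bar c-c^*|\le h$. Moreover,
$$
\langle D_i\rangle_{\mathcal M}-\bar c=\frac1N\sum_{i\in\mathcal M\setminus\mathcal C}(D_i-\bar c).
$$
Hence (8), (a) and (17) yield
$$
|\bar c|\preceq hp+n^{-\gamma}. \tag{18}
$$

**(v) The variance of $D$ on $\mathcal C$.** For $i,j\in\mathcal C$ we have $|D_i-D_j|\le4\vartheta\le h/2$, so (14) applies at every block length.

Given $t\in[32\pi\eta,h]$, let $m'\le m$ be the largest power of two with $16\pi\eta\sqrt{m'}\le t/2$. Then $1/m'\preceq\eta^2/t^2$. If $|D_i-D_j|>t$, the $m'$-blocks containing $i$ and $j$ satisfy $\Gamma_I+\Gamma_J\ge at/(8\pi h)$. Markov's inequality, (13), (A2) and (e) give
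$$
\frac1{N^2}\#\{(i,j)\in\mathcal C^2:|D_i-D_j|>t\}\preceq\frac h{at}\Big\{\Big(\frac\eta t\Big)^{2\gamma}+2^l\eta\Big\}.
$$
Because $2\gamma\le1$ and $(\eta/h)^{2\gamma}\le m^{-\gamma}$, the right side multiplied by $t^2$ is at most $h^2\tau/a$.

Sum over the $O(L)$ values $t=2^r\cdot32\pi\eta\le h$. Differences below $32\pi\eta$ contribute at most $C\eta^2\le Ch^2\tau/a$. Since $|\mathcal C|\ge N/2$,
$$
\frac1N\sum_{i\in\mathcal C}(D_i-\bar c)^2=\frac1{2N|\mathcal C|}\sum_{i,j\in\mathcal C}(D_i-D_j)^2\preceq\frac{h^2\tau}a. \tag{19}
$$

**(vi) Conclusion.** Every $\psi\in\Psi_{k,l}$ satisfies $\|H_\psi'\|\le2/h$ and $\|H_\psi''\|\le4a/h^2$. Expand $H_\psi$ around $\bar c$ on $\mathcal C$, where the linear term averages to zero. This gives
$$
\big|\langle H_\psi(D_i)\rangle_{\mathcal M}-H_\psi(0)\big|\le\frac{2|\mathcal M\setminus\mathcal C|}N+\frac{2a}{h^2N}\sum_{i\in\mathcal C}(D_i-\bar c)^2+\frac{2|\bar c|}h.
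$$
Now (17)–(19) prove (12).

By (9) and (b), $\int\psi\,d\hat F_d$ is within $2\rho\tau$ of $\langle H_\psi(D_i)\rangle_{\mathcal M}$. Also $\int\psi\,dF_d=H_\psi(0)$. Finally,
$$
m^{-v}\le m^{-\gamma}\preceq(nh^2)^{-\gamma}\le n^{-\gamma}/h,\qquad h^{-2}m^{-1-v}\preceq h^{-2v-4}n^{-1-v}.
$$
Together with $\eta\preceq n^{-\gamma}$ and $1/h\le4d\,2^l$, these bounds turn (12) into (5). ∎

## D Proof of Theorem 4.1

Both $F_d$ and $\hat F_d$ are supported in $[-2,2]^d$. Multiply $g$ by a fixed smooth cutoff that equals one on this cube and is supported in $(-3,3)^d$. Extend the result $2\pi$-periodically in each variable. This changes neither integral and increases $\|g\|_s$ by at most a constant factor.

Let $V_j$ be the de la Vallée Poussin operator. Its Fourier multiplier is one for $|\nu|\le2^j$, zero for $|\nu|\ge2^{j+1}$, and linear in between. Its operator norm for the supremum norm is at most 3. Jackson's theorem (Nikol'skii, 1975) gives $\|g-V_l^{\otimes d}g\|\le C2^{-ls}$. Put
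$$
g_0=V_0^{\otimes d}g,\qquad g_l=(V_l^{\otimes d}-V_{l-1}^{\otimes d})g\quad(l\ge1).
$$
Then $\|g_l\|\le C2^{-ls}$.

Let $V_{-1}$ denote the mean over a period, and put $V_{-2}=0$. For $k\ge-1$, define $g_{k,l}(z)$ by applying $V_k-V_{k-1}$ to $y\mapsto g_l(z+y\mathbf 1)$ and evaluating at $y=0$. Then
$$
g_{k,l}\in\mathcal L_{k,l},\qquad\|g_{k,l}\|\le C2^{-ls},\qquad g_l=\sum_kg_{k,l},
$$
and only the $O(L)$ terms with $2^k<4d\,2^l$ can be nonzero. These are the components used in the tailored reconstruction.

The terms with $2^l>\sqrt n/\rho^3$ contribute at most $C\rho^{3s}n^{-s/2}\preceq n^{-s\gamma}$. For the other terms, use Proposition 4.1 or the trivial bound. With $r=n^{-(v+1)/(2v+4)}$,
$$
\Big|\int g\,d(\hat F_d-F_d)\Big|\preceq n^{-s\gamma}+\sum_l2^{-ls}\min\Big\{1,\ 2^ln^{-\gamma}+\Big(\frac{K_l}n\Big)^\gamma+(2^lr)^{2v+4}\Big\},
$$
where the sum has $O(L)$ terms.

For $x,\alpha>0$, we have $2^{-ls}\min\{1,(2^lx)^\alpha\}\le x^{\min(s,\alpha)}$. With $K_l=2^{(l+2)d}$, the three terms therefore give the exponents
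$$
\gamma\min(s,1),\qquad\min(s/d,\gamma),\qquad\min\Big\{\frac{s(v+1)}{2v+4},\ v+1\Big\}.
$$
Their minimum is $\kappa_d$. The bound is uniform in $g$, which proves part 1.

In the tailored version $K_l=1$. The second exponent is then $\gamma$, which proves part 2. ∎

## E Proof of Theorem 4.2

**(i) Blackouts.** Given $\ell\ge1$ and $p_0\in(0,1)$, place a trigger at each integer time independently with probability $p_0$. Put $\omega_i=1$ if there is a trigger in $(i-\ell,i]$, and $\omega_i=0$ otherwise.

Suppose $U_i$ is a fixed function of $\omega_i$ and the $i$-th member of an independent i.i.d. sequence. Then
$$
\beta(q)\le2\ell p_0\quad(q<\ell),\qquad\beta(q)=0\quad(q\ge\ell). \tag{20}
$$
The second statement is immediate. For the first, resample the fewer than $\ell$ past triggers that affect the future. This produces a copy of the future that is independent of the past and differs from the original with probability at most $2\ell p_0$.

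**(ii) The two laws.** Put
$$
r=n^{-(v+1)/(2v+4)},\qquad\ell=\lfloor nr^2\rfloor,\qquad p_0=r^2/L.
$$
Choose $\delta=2\pi2^{-j_*}$, with $j_*$ an integer, so that $r/(2L^4)<\delta\le r/L^4$.

Let $\theta\in\{0,1/2\}$. Given $\omega$, draw the $U_i$ independently as follows.

- If $\omega_i=1$, then $U_i\sim\mathcal N(0,L^{-2})$.
- If $\omega_i=0$, then $U_i$ takes values $u\in\delta(\mathbb Z+\theta)$ with probabilities proportional to $\exp(-L^2u^2/2)$.

Since $\ell^{1+v}\le r^{-2}$, (20) gives $\beta(q)\le2q^{-v}/L\le Bq^{-v}$. Let $X_t=X_0+W_t$, where $X_0\sim\mathcal N(0,1)$, $W$ and $U$ are independent.

Finally, replace by zero any $U_i$ with $|U_i|>1$. This preserves symmetry and the mixing bound, so Assumption 2.1 and property 1 hold. The probability that a given value changes is $O(\exp(-L^2/3))$. We may therefore verify properties 2 and 3 before this truncation.

**(iii) Reduction to one unknown level per run.** Reveal $\omega$, whose law does not depend on $\theta$. Call the maximal intervals of observation times with $\omega_i=0$ *runs*. With probability tending to one, every run has length at most $L^2/p_0=L^3/r^2$, and every blackout has length at most $\ell L^2$. This follows from a union bound, since a longer blackout requires a trigger in each of $\lfloor L^2\rfloor$ disjoint windows of length $\ell$.

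Fix such an $\omega$, and let $J\le n^A$ be the number of runs. Consecutive runs are separated by at least $\ell$ times. Put $z_1=X_0$, and let $z_{j+1}-z_j$ be the increment of $X$ from the end of run $j$ to the start of run $j+1$. The vector $z\in\mathbb R^J$ is centred Gaussian. Its precision matrix $Q_0$ has operator norm at most $1+4n/\ell$.

Define a matrix $\Lambda$ as follows. The sequence $\Lambda z$ equals $z_j$ on run $j$, is linear between runs, and is constant before the first run and after the last. Then $X-\Lambda z$ is determined by the Brownian bridges in the gaps between runs and the Brownian increments elsewhere. It is independent of $(z,U)$, and its law does not depend on $\theta$. Reveal it too. The remaining observation is
$$
y=U+\Lambda z.
$$

The entries of $\Lambda$ are nonnegative, its row sums are one, and its column sums are at most $3L^3/r^2$. Hence $Q=Q_0+L^2\Lambda^\top\Lambda$ satisfies
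$$
\|Q\|_{\rm op}\le4L^5/r^2,\qquad\delta^2\|Q\|_{\rm op}\le4/L^3. \tag{21}
$$

**(iv) The two laws of $y$ are close.** Use the following dominating measure. Take Lebesgue measure for the blackout coordinates and for the first coordinate of each run. Take counting measure on $\delta\mathbb Z$ for the differences between the other coordinates of a run and its first.

Let $y^*\in\mathbb R^J$ collect the first coordinates of the runs. Up to a constant depending on $\theta$, the density of $y$ is
$$
\sum_{z\in y^*-\delta(\mathbb Z+\theta)^J}\exp\Big(-\tfrac12z^\top Q_0z-\tfrac12L^2|y-\Lambda z|^2\Big).
$$
Completing the square writes each summand as $G(y)\exp\{-\frac12(z-z_y)^\top Q(z-z_y)\}$, where neither $G(y)$ nor $z_y$ depends on $\theta$.

We now use that a Gaussian sum over a fine lattice hardly depends on the position of the lattice, as in Micciancio and Regev (2007). For any $w\in\mathbb R^J$, Poisson summation gives
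$$
\sum_{z\in w+\delta\mathbb Z^J}e^{-z^\top Qz/2}=\frac{(2\pi)^{J/2}}{\delta^J\sqrt{\det Q}}\sum_{\nu\in\mathbb Z^J}e^{-2\pi^2\nu^\top Q^{-1}\nu/\delta^2}\cos(2\pi\nu\cdot w/\delta).
$$
By (21), the terms with $\nu\ne0$ in the last sum have total absolute value at most
$$
(1+3e^{-L^3})^J-1\to0.
$$
Each of the two densities is thus a constant times $G(y)(1+o(1))$, uniformly in $y$ and in the $\omega$ under consideration. Both integrate to one, so their total variation distance tends to zero. This proves property 2.

**(v) Separation.** Let
$$
g(u)=c\sum_{j\ge1}j^{-2}2^{-js}\cos(2^ju),
$$
where $c=c(s)>0$ is small enough that $\|g\|_s\le1$. The two noise laws agree during blackouts. Outside blackouts, we compare them term by term.

- For $j>j_*$, $\cos(2^ju)=1$ on both lattices.
- For $j=j_*$, it equals $1$ on one lattice and $-1$ on the other.
- For $j<j_*$, Poisson summation shows that both expectations equal $\exp(-4^j/(2L^2))+O(\exp(-(\delta L)^{-2}))$.

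Since $\mathbb P(\omega_1=0)\to1$, the two values of $\mathbb Eg(U_1)$ differ by $(2c+o(1))j_*^{-2}2^{-j_*s}\ge L^{-C}r^s$. This proves property 3. ∎

## F Proof of Theorem 4.3

Suppose two laws of the observations have total variation distance $o(1)$. Under one of them, any estimator errs by at least half the distance between the two targets with probability at least $1/2-o(1)$. Theorem 4.2 therefore gives the exponent $s(v+1)/(2v+4)$.

The remaining exponents follow from standard testing arguments (Tsybakov, 2009). A lower bound for $\mathbb Eg(U_1)$ with $\|g\|_s\le1$ also applies to $\zeta_s$ in every dimension.

**(i) The exponents $\gamma$ and $s\gamma$.** Let $\xi^0$ be i.i.d. Bernoulli with mean $\pi_0=1/4$. Define $\xi^1$ as follows.

- If $v\ge1$, let $\xi^1$ be i.i.d. Bernoulli with mean $1/4+n^{-1/2}/L$.
- If $v<1$, put $\xi_i^1=\max(\xi_i^0,\omega_i)$, using independent blackouts with $\ell=\lfloor n^{1/(1+v)}\rfloor$ and $p_0=1/(nL)$.

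In the second case, (20) gives the mixing bound, and a blackout meets the sample with probability at most $2/L$. In both cases, the laws of the first $n$ values are asymptotically indistinguishable. The mean $\pi_1$ of $\xi^1$ satisfies $\pi_1-\pi_0\asymp n^{-\gamma}/L$.

For $j=0,1$, take $U=\xi^j-\pi_j$ and $X=\pi_j+W$, with $W$ independent of $\xi^j$. Then $Y_i=W_{i/n}+\xi_i^j$, so the observations are also indistinguishable.

Choose a fixed $g$ with $\|g\|_s\le1$ that vanishes near $3/4$. Near $-1/4$, let it equal $c|u+1/4|^s$ if $s<1$, and $c(u+1/4)$ if $s\ge1$. The two values of $\mathbb Eg(U_1)$ differ by order $(n^{-\gamma}/L)^{\min(s,1)}$.

Together with Theorem 4.2, this proves both statements with $\kappa_1$.

**(ii) The exponent $s/d$, for $d\ge2$.** Put $M=\lceil n^{1/d}\rceil$ and divide $[-1,1]^d$ into $M^d$ equal cubes with centres $c$. Let $w$ be a nonzero smooth odd function supported in $(-1,1)$, with $|w|\le1$. For signs $\epsilon_c\in\{-1,1\}$, define
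$$
w_c(u)=\prod_{j=1}^dw\big(M(u_j-c_j)\big),\qquad f_\epsilon=\frac1L\sum_c\epsilon_cw_c.
$$
Let $U$ be the Markov chain of order $d-1$ on $[-1,1]$ with transition density $(1+f_\epsilon(u_1,\dots,u_d))/2$. Since $f_\epsilon$ integrates to zero in each coordinate, the uniform law on $(d-1)$-tuples is stationary. Under stationarity, $U$ is centred and $F_d$ has density $2^{-d}(1+f_\epsilon)$. Let $X$ be an independent standard Brownian motion.

At each step, with probability $1-1/L$, the next value can be drawn uniformly without reference to the past. Couple two chains with independent pasts by sharing these draws. They agree from the start of the first run of $d-1$ such steps onward. Hence
$$
\beta(q)\le(d/L)^{\lceil q/d\rceil}\le Bq^{-v}.
$$

The Varshamov–Gilbert lemma provides at least $2^{M^d/8}$ sign vectors that differ pairwise in at least $M^d/8$ places. Testing against a constant multiple of $M^{-s}\sum_c(\epsilon_c-\epsilon_c')w_c$ shows that the corresponding laws $F_d$ are at least $M^{-s}/(CL)$ apart in $\zeta_s$.

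The Kullback–Leibler divergence of each law of the observations from that under i.i.d. uniform noise is at most $n/L^2=o(M^d)$. By Fano's inequality, the worst-case probability of an error of at least $M^{-s}/(2CL)$ tends to one for every estimator. This gives the exponent $s/d$ and completes the proof. ∎
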